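# Generate-and-Prune Learns Generic Part Hierarchies in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature synthesis builds complex features only from simpler ones that survived selection. We prove that this strategy saves a power of the depth in the exponent of exhaustive search, under every input distribution. The parts are built by $d$ successive operators from a dictionary of size $N$, and the learner sees one noisy binary label per example. The label may be arbitrary, except that the weight of each part in it is randomly perturbed by an inverse polynomial amount. A randomized generate-and-prune procedure then competes with every polynomially bounded linear combination of the parts, in time $N^{O(d^{2/3})}$ instead of $N^{d}$. The result covers staircase polynomials of any degree and sums of decision trees, with no assumption on the correlations between features. The proof shows that a feature drawn at random according to its predicted weight carries at most one unit of Fisher information about any weight in the label. Under a standard cryptographic assumption, no such saving is possible when two synthesized features may be combined freely.

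**Key words:** Feature synthesis, Feature selection, Staircase functions, Smoothed analysis

## 1 Introduction

A feature family that is closed under composition is too large to search. A common response is to grow it in stages, pruning after each stage and expanding only the survivors [1–3]. Bar-Hillel, Levi, Krupka and Goldberg [1] called this *feature synthesis* and used it to build a part-based pedestrian detector. Their selector, SVM-PFS, draws features at random according to weights predicted from a dual solution. Their theorems concern a single selection stage. They do not settle the premise of the whole loop: can an early stage keep what a much later stage will need?

In the worst case it cannot. A parity of $d$ out of $n$ bits is built by $d$ multiplications, yet for $d\le\sqrt n$ it requires $n^{\Omega(d)}$ statistical queries [4]. The natural hope is that synthesis works when every intermediate part has some weight of its own in the label. For orthogonal candidates this is true, since the true parts are those that correlate with the label. Real candidates are highly redundant. A true part may then score below thousands of impostors, and even the exactly optimal subset may lose it (Section 4.2).

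We make two contributions. First, we give a selection rule whose output *spans* every true part among the candidates, whatever their correlations, provided that the weights of the parts are slightly random. Second, we show that this property survives repeated selection on the same labels. Together they give the following result, stated precisely in Theorems 3 and 4.

> Under any input distribution and with one binary label, $T$ rounds of synthesis learn a generic non-expanding hierarchy of depth $d$ in time $(N+1)^{\lceil d/T\rceil}\,(dw\log (3N)/\sigma\varepsilon)^{O(T^2)}$.

Here $w$ is the number of parts that an operator transforms together, $\sigma$ is the size of the perturbation, and $\varepsilon$ is the error. The choice $T\approx d^{1/3}$ gives the exponent $d^{2/3}$.

### 1.1 Overview and related work

Our selector fits the label so that the residual is almost uncorrelated with every candidate. Suppose the weight of a true part $g$ changes. The residual must remain almost uncorrelated with $g$, so for most values of the weight the fit follows the change. Thus $g$ is nearly a direction in which the fit can move. Random draws according to predicted weight span these directions, although they may never include $g$ itself.

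This argument needs a fixed candidate set. In synthesis, the candidates depend on the weight of $g$ through all earlier selections. We control that dependence by the Fisher information of the draws, and let each round work at a finer scale than the earlier rounds can resolve.

The closest earlier result is the staircase theorem of Abbe et al. [6]. It gives polynomial time for polynomials whose monomials extend one another by single variables, on the uniform hypercube. The merged-staircase theory [7] also assumes uniform inputs, and greedy monomial growth for decision trees [8] assumes perturbed product distributions. Consistency results for hierarchical selection [9, 10] impose eigenvalue or incoherence conditions. Guarantees for deep quadratic networks [11] and random hierarchy models [12] rely on structured inputs.

Daniely [13] allows arbitrary inputs and depth, but his hierarchy consists of observed labels, and a circuit is supplied with at least as many labels as it has gates. For arbitrary inputs and one label, we know of no earlier bound with exponent $o(d)$ for staircases of degree $d$ or trees of depth $d$. The classical tree algorithm [14] takes time $n^{O(d)}$ even without noise.

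Several ideas are borrowed. The loop and the random draws come from [1], and the perturbation model follows smoothed analysis [5]. Differentiating a sparse fit with respect to the labels is familiar from [15]. The sampling step is Maurey's argument, in a form close to [16]. Exponential sampling as a source of stability comes from [17, 18], and our integration by parts resembles the proof of the van Trees inequality [19]. The lower bound uses the GGM tree [20] and its puncturing argument [22]. Such trees were used against leakage in [21].

Section 2 defines the hierarchies. Section 3 presents the algorithm and its analysis, Section 4 gives consequences and limits, and Section 5 lists open questions.

## 2 Operator based feature generation

Examples $x$ are drawn from an arbitrary unknown distribution. We write $|\cdot|$ for the Euclidean norm.

The generator has a dictionary of $N$ *operators* acting on $\mathbb R^w$-valued features. An operator is a map
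$$a(x)\ \mapsto\ A(x)\,a(x)+b(x),\qquad \|A(x)\|_{op}\le B,\quad |b(x)|\le 2B,$$
where $B\ge1$. The functions $A$ and $b$ may depend on $x$ in any way, and we count their evaluation as one step. The dictionary is *non-expanding* if $B=1$.

A *chain* of depth $d$ is a sequence $a_0=0,a_1,\dots,a_d$ in which each term is obtained from the previous one by an operator, and $|a_t(x)|\le1$ for all $t$ and $x$. The coordinates of $a_1,\dots,a_d$ are its *parts*. A *hierarchy* is a finite set of chains, which may share prefixes. The learner knows the dictionary but not the hierarchy.

**Product features.** With $w=1$, an operator may multiply a feature by a base feature $x_i\in[-1,1]$. The resulting chains are staircases, such as $x_1,\ x_1x_2,\ x_1x_2x_3$.

**"AND" and "OR" features.** For a $\{0,1\}$-valued detector $q$, the maps $a\mapsto qa$ and $a\mapsto(1-q)a+q$ are non-expanding operators. In particular, the indicators of the nodes along a path in a decision tree form a chain.

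**State features.** If $a_t$ is the indicator vector of the state of a branching program, the transitions of the program are operators.

The label $y\in\{-1,1\}$ has conditional mean
$$\mathbb E[y\mid x]=f_c(x)=f^0(x)+\sum_{k=1}^m c_k u_k(x).\tag{1}$$
The vector $c$ is drawn once, uniformly from $[-1,1]^m$, after everything else has been fixed. We assume $|f_c|\le1$ for all $c$. The learner does not know $c$, $f^0$ or the $u_k$, and $f^0$ is arbitrary.

**Definition.** Let $0<\sigma\le1$. A hierarchy is *$\sigma$-generic* if each of its parts can be written as $g=\sum_k v_ku_k$ with $\sum_k|v_k|\le1/\sigma$.

The basic case has one function $u_k=\sigma g$ for each part $g$. It says that an adversary chooses the label, and then the weight of each part moves independently and uniformly within $[-\sigma,\sigma]$.

## 3 Randomized Predictive Selection

The algorithm receives $L$ labeled examples and uses them in every round. Inner products, norms $\|\cdot\|$ and distances between functions refer to this sample:
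$$\langle g,h\rangle=\frac1L\sum_{i=1}^L g(x_i)h(x_i).$$

Each operator has $w$ rows, so there are $K=Nw$ rows in all. For row $j$, let $\psi_j(x)\in\mathbb R^{w+1}$ be that row of the matrix $(A(x),b(x))$, divided by $3B$. Then $|\psi_j(x)|\le1$.

Let $V$ be the span of the features selected so far, which always include the constant $1$. Let $\phi$ list functions in $V$ that form an orthonormal basis of $V$ on the sample. Row $j$ generates the block of candidates $\Psi_j=\psi_j\otimes\phi$. By the Cauchy–Schwarz inequality at each example,
$$\|\theta\cdot\Psi_j\|\le|\theta|\quad\text{for every coefficient vector }\theta.\tag{2}$$

For $\rho\in\mathbb R^L$, let $m_j(\rho)=\langle\rho,\Psi_j\rangle$ be the vector of correlations of $\rho$ with block $j$. When $\rho$ is a signed dual solution, these are the predicted weights of [1]. Given a target $f\in\mathbb R^L$ and a scale $\lambda\in(0,1]$, we solve
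$$\min_{\rho}\ \tfrac12\|\rho\|^2-\langle f,\rho\rangle+R(\rho),\qquad R(\rho)=\frac1K\sum_{j=1}^K\cosh\frac{|m_j(\rho)|}{\lambda}.\tag{3}$$
With a square in place of $\cosh$, this would be the dual of a least-squares SVM. The solution defines a distribution on blocks,
$$\pi_j=\frac{\cosh(|m_j(\rho)|/\lambda)}{K\,R(\rho)}.\tag{4}$$

For $T$ rounds and error $\varepsilon\in(0,\frac12]$, put
$$\kappa=\log 3K,\qquad \Gamma=\frac{60\,wT\kappa B^{2T}}{\varepsilon},\qquad M=\Big\lceil(7w/\sigma^2)^T\,\Gamma^{T(T+1)}\Big\rceil .$$

**Algorithm 1** Synthesis with randomized predictive selection

*Input:* the dictionary, $L=M^{12}$ labeled examples, and $T,\sigma,\varepsilon$.

*Initialization:* $S_0=\{1\}$. Throughout, $V_t=\operatorname{span}S_t$.

*For $t=1,\dots,T$:*

1. Set $\lambda_t=\sigma\Gamma^{-t}$ and $r_t=\lceil2/\lambda_t^2\rceil$.
2. Generate the blocks from $V_{t-1}$. Solve (3) with target $y$ and scale $\lambda_t$.
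3. Draw $r_t$ rows independently from (4).
4. Let $S_t$ consist of $S_{t-1}$ and all products of a feature in $S_{t-1}$ with a coordinate of a drawn $\psi_j$.

*Output:* $\hat f$, a least-squares fit of $y$ in $V_T$, clipped to $[-1,1]$.

Since $1+(w+1)r_t\le7w/\lambda_t^2$, at most $M$ features are retained. Rejected candidates are never expanded. Both the feature budget and the sample size depend on $N$ only through $\log N$.

The running time is $N\cdot M^{O(1)}$ arithmetic operations. Indeed, (3) is strongly convex, and its Hessian is at most $(1+2/\lambda^2)I$ on the sublevel set of $\rho=0$. We analyze exact minimizers. An error $e$ in $\rho$ changes the law of a draw by at most $2e/\lambda$ in total variation, which the slack in the proof absorbs when $e$ is a small enough inverse power of $M$.

### 3.1 Theoretical Analysis

We begin with one round. Fix $V$, $\lambda$ and a target with $\|f\|\le1$. Let $\rho$ solve (3), let $H$ be the Hessian of $R$ at $\rho$, and put $J=(I+H)^{-1}$. Gradients and Hessians are taken with respect to $\langle\cdot,\cdot\rangle$. All proofs are in the appendix.

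**What the draws span:** The operator $J$ will measure how much of a change in the target remains in the residual. It also bounds what the selection misses.

**Theorem 1.** *We have $1\le R(\rho)\le\frac54$ and $|m_j(\rho)|\le\kappa\lambda$ for every $j$. If $V'$ is the span of $r\ge2/\lambda^2$ blocks drawn independently from (4), then for every $g$,*
$$\mathbb E\operatorname{dist}(g,V')^2\le\langle g,Jg\rangle .$$

**What the draws reveal:** A single probability $\pi_j$ can change at relative rate of order $1/\lambda$ when the target moves. On average over $j$ the rate is bounded, whatever $\lambda$ and the number of candidates.

**Theorem 2.** *If the target moves with velocity $g$, where $\|g\|\le1$, then $\dot\rho=Jg$ and*
$$\sum_j\pi_j\,(\dot\pi_j/\pi_j)^2\le1 .$$

**The synthesis loop:** By Theorem 2, the first $t-1$ rounds resolve the weight of a part only to about $\lambda_{t-1}$. Round $t$ works at a scale smaller by the factor $\Gamma$, where that weight still behaves like a fresh random variable. Expectations below are over $c$, the sample, the draws and a test example $(x,y)$.

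**Theorem 3.** *For every input distribution and every $\sigma$-generic hierarchy of depth at most $T$, Algorithm 1 has the following properties.*

*(a) Every part $g$ satisfies $\mathbb E\operatorname{dist}(g,V_T)^2\le\varepsilon$.*

*(b) Let $f^*=\sum_g\theta_g\,g$ be a combination of parts. Its weights may depend on $c$, provided that $\sum_g\sup_c|\theta_g|\le W$. Then*
$$\sqrt{\mathbb E\,(y-\hat f(x))^2}\ \le\ \sqrt{\mathbb E\,(y-f^*(x))^2}+(W+1)\sqrt\varepsilon .$$

For $B=1$, this replaces the $N^T$ compositions of exhaustive search by a cost of $N\,(wT\kappa/\sigma\varepsilon)^{O(T^2)}$.

**Arbitrary depth:** Each pruning stage has a price, so a deep hierarchy should be pruned only occasionally. Call a hierarchy *$B$-stable* if every product of consecutive matrices $A(x)$ along one of its chains has norm at most $B$. For a non-expanding dictionary this is automatic.

**Theorem 4.** *Let $Q=\max(N,d,w,B,1/\sigma,1/\varepsilon)$. Consider $\sigma$-generic, $B$-stable hierarchies of depth $d$, under any input distribution. Algorithm 1, applied to compositions of operators, achieves (a) and (b) in time*
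$$Q^{O(d^{2/3})}\ \text{ if } B=1,\qquad Q^{O(d^{3/4})}\ \text{ in general.}$$

## 4 Consequences and limits

### 4.1 Three classes

In each case below, the input distribution is arbitrary and the learner sees only binary labels. The number of parts, their total weight, the inverse perturbation size and the inverse error are polynomial in the number $n$ of base features.

If $f_c$ lies in the stated class, we take $f^*=f_c$ in (b) and learn $f_c$ in mean square. Otherwise the output competes with any bounded combination of the perturbed parts.

**Staircases.** Suppose each monomial of a polynomial of degree $d$ is a base feature, or another of its monomials times a base feature. After its coefficients are perturbed, it is learnable in time $n^{O(d^{2/3})}$. For $d=n$ this is $2^{\tilde O(n^{2/3})}$. Thus the staircase principle of [6] holds, at subexponential cost, without any orthogonality.

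**Sums of decision trees.** Suppose only the leaf values are perturbed, each within $[-\eta,\eta]$. A node indicator is the sum of the leaf indicators below it. With $s$ leaves, the nodes therefore form an $(\eta/s)$-generic hierarchy. Sums of trees of depth $d$ are learnable in time $n^{O(d^{2/3})}$. For logarithmic depth this is $n^{O(\log^{2/3}n)}$, compared with $n^{O(\log n)}$ for regression on all short conjunctions.

**Branching programs.** Suppose the weight of each state of a constant-width program of length $d$ is perturbed. A product of transition matrices has a single $1$ in each column, so its norm is at most $\sqrt w$. The time is $n^{O(d^{3/4})}$, and $n^{O(d^{2/3})}$ for permutation programs.

### 4.2 Two limits

**The best subset can lose a generic part.** Theorem 3 does not follow from good prediction at each stage. Fix a budget $p\ge2$. Let $u$, $g$ and $\xi_{j,l}$, for $l\in\mathbb Z_p$, be independent uniform signs. Let $f=u/2+cg$ with $|c|\le\sigma\le1/2$. The candidates are $g$ and the functions
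$$h_{j,l}=(u/2+\gamma_jg+\xi_{j,l}-\xi_{j,l+1})/3,$$
where $\gamma_j$ runs over a grid in $[-\sigma,\sigma]$ of spacing at most $1/(4p^2)$.

A complete family $\{h_{j,l}\}_l$ spans $u/2+\gamma_jg$, so some family fits $f$ with mean squared error at most $1/(16p^4)$.

Any other set of $p$ candidates omits a member of every family. Write its weights on the $h_{j,l}$ as $3\theta_{j,l}$. If $|\sum\theta_{j,l}|\le1/2$, the error along $u$ is at least $1/16$. Otherwise some $|\theta_{j,l}|\ge1/(2p)$, and the error along the $\xi$'s is at least $1/(4p^3)$.

Hence, for every $c$, the best subset is a complete family. Its span is orthogonal to $g-2\gamma_ju$, so its squared distance from $g$ is at least $1/(1+4\sigma^2)$.

**Two synthesized parents.** Our operators are affine in the synthesized feature. The depth saving fails for general circuits, in which both inputs of a gate may be synthesized.

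Assume that, for some $\gamma>0$, there are generators $\{0,1\}^k\to\{0,1\}^{2k}$ of fan-in two and depth $O(\log k)$ that no circuit of size $2^{k^\gamma}$ distinguishes from uniform with advantage $2^{-k^\gamma}$.

**Theorem 5.** *Under this assumption, let $n$ be large and consider any learner implemented by a circuit of size $2^{n/2}$. There are an AND/OR/NOT circuit on $n$ uniform bits, of polynomial size and depth $d=O(n\log n)$, and a label (1) in which every gate is $1/\mathrm{poly}(n)$-generic, with the following property. The expected squared loss of the learner exceeds that of $C/4$ by at least $1/100$, where $C\in\{-1,1\}$ is the output of the circuit.*

General circuits thus need time $2^{\Omega(d/\log d)}$ in a regime where Theorem 4 gives $2^{\tilde O(d^{2/3})}$ for non-expanding chains.

## 5 Conclusions and Future Work

For generic labels, pruning need not identify the true parts. It only has to keep them in the span of the survivors, and random draws by predicted weight do so under every distribution. This proves a version of the premise of [1] and gives its randomization a precise role.

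The result has limitations. Algorithm 1 differs from SVM-PFS in its loss and its sampling weights, and it fits all current candidates. Its constants are not practical. We have not shown that the exponent $2/3$ is optimal, and polynomial time for generic staircases under arbitrary distributions remains open. We also have no upper bound matching Theorem 5.

## Appendix

### Proofs

The function $q(z)=\cosh|z|$ is smooth, being a power series in $|z|^2$. Its Hessian has eigenvalue $\cosh|z|$ in the radial direction and $\sinh|z|/|z|\le\cosh|z|$ in the others. Therefore
$$0\preceq\frac{\nabla q\,\nabla q^{\top}}{q}\preceq\nabla^2q\preceq q\,I.\tag{5}$$
In particular $R$ is convex, $0\prec J\preceq I$, and the solution of (3) is characterized by
$$\rho+\nabla R(\rho)=f.\tag{6}$$

**Theorem 1:**

*Proof.* Put $s_j=|m_j(\rho)|/\lambda$. Taking the inner product of (6) with $\rho$ gives
$$\frac1K\sum_js_j\sinh s_j=\langle f,\rho\rangle-\|\rho\|^2\le\frac14 .$$
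Since $1\le\cosh s\le1+s\sinh s$, we get $1\le R(\rho)\le5/4$. Hence $e^{s_j}\le5K/2$, and $s_j\le\kappa$.

Define self-adjoint operators $P_jh=m_j(h)\cdot\Psi_j$. By (2),
$$\|P_jh\|^2\le|m_j(h)|^2=\langle h,P_jh\rangle .$$
Let $\mu=R(\rho)/\lambda^2$, so that $\mu\le r$. The upper bound in (5) gives
$$H\preceq G:=\mu\sum_j\pi_jP_j .$$

Put $e=(I+G)^{-1}g$. If $j_1,\dots,j_r$ are the draws, the function $v=(\mu/r)\sum_kP_{j_k}e$ lies in $V'$ and has mean $Ge=g-e$. By independence,
$$\mathbb E\|g-v\|^2\le\|e\|^2+\frac{\mu^2}{r}\sum_j\pi_j\|P_je\|^2\le\|e\|^2+\langle e,Ge\rangle .$$
The right side equals $\langle g,(I+G)^{-1}g\rangle$, which is at most $\langle g,Jg\rangle$ because $H\preceq G$. ∎

**Theorem 2:**

*Proof.* By (6) and the implicit function theorem, $\rho$ is a smooth function of $f$, and $\dot\rho=Jg$.

Put $q_j=q(m_j(\rho)/\lambda)$. By (4), $\dot\pi_j/\pi_j$ equals $\dot q_j/q_j$ minus its mean under $\pi$. Its second moment is therefore at most
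$$\sum_j\pi_j\Big(\frac{\dot q_j}{q_j}\Big)^2=\frac1{KR(\rho)}\sum_j\frac{\dot q_j^2}{q_j}\le\langle\dot\rho,H\dot\rho\rangle .$$
The inequality uses the middle bound in (5) and $R(\rho)\ge1$. Finally,
$$\langle\dot\rho,H\dot\rho\rangle\le\langle\dot\rho,(I+H)\dot\rho\rangle=\langle g,Jg\rangle\le1.\qquad∎$$

**Theorem 3:**

*Proof.* Condition on the inputs $x_1,\dots,x_L$, which are independent of $c$. We first study the *ideal run*, which uses the target $f_c$ in place of $y$. Put $\lambda_0=\sigma$.

*Information in the earlier rounds.* Fix a round $t$ and a part $g=\sum_kv_ku_k$ with $\sum_k|v_k|\le1/\sigma$. Let $\partial=\sum_kv_k\,\partial/\partial c_k$, so that $\partial f_c=g$.

Let $\omega$ be the sequence of draws before round $t$. It takes finitely many values, and its probability $p_c(\omega)$ is positive and smooth in $c$. Given $\omega$, the spaces $V_0,\dots,V_{t-1}$ and the blocks they generate do not depend on $c$.

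The score $\partial\log p_c(\omega)$ is a sum of one term per draw. Given the preceding draws, each term has mean zero and, by Theorem 2, variance at most one. Thus, for every $c$,
$$\mathbb E_\omega\big(\partial\log p_c(\omega)\big)^2\le\sum_{k<t}r_k\le\frac4{\lambda_{t-1}^2}.\tag{7}$$

*Integration by parts.* Let $\chi_\omega(c)$ be smooth functions with $|\chi_\omega|\le\beta$, and put $X(c)=\sum_\omega p_c(\omega)\chi_\omega(c)$. Then $|X|\le\beta$. Integrating over $c_k\in[-1,1]$ shows that $|\mathbb E\,\partial X/\partial c_k|\le\beta$, so $|\mathbb E\,\partial X|\le\beta/\sigma$. Moreover,
$$\partial X=\mathbb E_\omega\big[\partial\chi_\omega+\chi_\omega\,\partial\log p_c(\omega)\big].$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_{c,\omega}\,\partial\chi_\omega\le\frac\beta\sigma+\frac{2\beta}{\lambda_{t-1}}\le\frac{3\beta}{\lambda_{t-1}}.\tag{8}$$

*One step along a chain.* Fix a chain, with $a_t=Aa_{t-1}+b$, and put
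$$\Delta_t=\mathbb E\sum_{l=1}^w\operatorname{dist}(a_{t,l},V_t)^2,\qquad\Delta_0=0 .$$
Let $\hat a$ be the coordinatewise orthogonal projection of $a_{t-1}$ onto $V_{t-1}$. Fix $l$, and put $g=a_{t,l}$ and $h=(A\hat a+b)_l$. Given $\omega$, the function $h$ does not depend on $c$.

For the appropriate row $j$ we have $h=3B\,\psi_j\cdot(\hat a,1)=\theta\cdot\Psi_j$, where
$$|\theta|^2=9B^2\Big(\sum_k\|\hat a_k\|^2+1\Big)\le18B^2 .$$
Let $\rho$ and $J$ belong to round $t$, and put $\chi_\omega(c)=\langle\rho,h\rangle=\theta\cdot m_j(\rho)$. Theorem 1 gives $|\chi_\omega|\le5B\kappa\lambda_t$. By Theorem 2 and $0\prec J\preceq I$,
$$\partial\chi_\omega=\langle Jg,g\rangle-\langle Jg,g-h\rangle\ge\tfrac12\langle g,Jg\rangle-\tfrac12\|g-h\|^2 .$$
Combining this with (8) and Theorem 1,
$$\mathbb E\operatorname{dist}(g,V_t)^2\le\mathbb E\langle g,Jg\rangle\le\mathbb E\|g-h\|^2+\frac{30B\kappa}{\Gamma}.$$

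Now sum over $l$. The errors $g-h$ are the coordinates of $A(a_{t-1}-\hat a)$, so
$$\Delta_t\le B^2\Delta_{t-1}+30wB\kappa/\Gamma .$$
By the choice of $\Gamma$, we obtain $\Delta_t\le\varepsilon/2$ for all $t\le T$. The spaces $V_t$ increase, so (a) holds for the ideal run with $\varepsilon/2$.

*Label noise.* Put $\xi=y-f_c$ on the sample. Consider a round in which the real and ideal runs have the same history. Let $\rho'$ and $\rho$ be their respective solutions at scale $\lambda$, and put
$$\nu=\max_j|m_j(\xi)|,\qquad D=\nabla R(\rho')-\nabla R(\rho).$$
By (6), $\rho'-\rho=\xi-D$. Convexity gives $\langle D,\rho'-\rho\rangle\ge0$, so $\|D\|^2\le\langle D,\xi\rangle$.

Each of the two gradients has the form $\sum_j\theta_j\cdot\Psi_j$ with
$$\sum_j|\theta_j|=\frac1{K\lambda}\sum_j\sinh s_j\le\frac2\lambda .$$
Hence $\|D\|^2\le4\nu/\lambda$. By (2) we have $|m_j(h)|\le\|h\|$ for every $h$, and in particular $\nu\le2$. It follows that
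$$|m_j(\rho')-m_j(\rho)|\le\nu+2\sqrt{\nu/\lambda}\le4\sqrt{\nu/\lambda}.$$
The function $\log\cosh$ is 1-Lipschitz, so $\pi'_j\ge\pi_j\exp(-8\sqrt\nu\,\lambda^{-3/2})$. The two laws of a draw thus differ by at most $8\sqrt\nu\,\lambda^{-3/2}$ in total variation.

Given $c$ and the inputs, the ideal history is independent of $\xi$. The coordinates of $\xi$ are independent and centered, and each lies in an interval of length two. Along the ideal run, each coordinate of $m_j(\xi)$ is therefore sub-Gaussian with variance proxy $1/L$. There are $K$ blocks with at most $M$ coordinates each, so
$$\mathbb E\,\nu\le\sqrt{2M\log(2KM)/L}\le\sqrt2\,M^{-5}.$$

Couple the two runs maximally, one draw at a time. We have $\sum_tr_t\le M$ and $\lambda_t^{-2}\le M$. The probability that the runs ever differ is at most
$$8\,M\cdot M^{3/4}\big(\sqrt2\,M^{-5}\big)^{1/2}\le10M^{-3/4}\le\varepsilon/6,$$
because $M\ge(60/\varepsilon)^2$. As $\operatorname{dist}(g,V_T)\le1$ always, (a) follows.

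*Prediction.* For any $v\in V_T$, clipping and optimality give $\|y-\hat f\|\le\|y-v\|$. Consequently,
$$\|y-\hat f\|\le\|y-f^*\|+\sum_g\sup_c|\theta_g|\operatorname{dist}(g,V_T).$$
By (a) and Minkowski's inequality,
$$\sqrt{\mathbb E\|y-\hat f\|^2}\le\sqrt{\mathbb E(y-f^*(x))^2}+W\sqrt\varepsilon.\tag{9}$$

It remains to pass from training loss to test loss. Every retained feature belongs to the fixed set $\Pi$ of products of at most $T$ coordinates of the $\psi_j$, and $\log|\Pi|\le2T\kappa\le M$. The output is the clipping of a combination $v$ of at most $M$ members of $\Pi$.

Its loss lies in $[0,4]$. For $0\le\tau<4$, the set on which the loss exceeds $\tau$ is $\{(x,y):y\,v(x)<1-\sqrt\tau\}$. By Sauer's lemma, such sets cut out at most $\mathcal S=|\Pi|^M(L+1)^{M+1}$ subsets of any $L$ points.

The Vapnik–Chervonenkis inequality [23, Theorem 3.1] bounds the expected largest difference between empirical and true probabilities of these sets by $2\sqrt{\log(2\mathcal S)/L}$. Integrating over $\tau$, the expected test loss exceeds the expected training loss by at most $8\sqrt{\log(2\mathcal S)/L}\le\varepsilon$. Together with (9), this proves (b). ∎

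**Theorem 4:**

*Proof.* Fix $T\le d$ and put $k=\lceil d/T\rceil$. Form a new dictionary from all compositions of at most $k$ operators. It has at most $(N+1)^k$ members, each an affine map $(A,b)$. At every $x$, scale $A(x)$ and $b(x)$ down, if necessary, to norms $B$ and $2B$.

The scaling does not affect a composition that takes $a_s$ to $a_t$ along a true chain. Its matrix has norm at most $B$ by stability, and its offset satisfies $|b|=|a_t-Aa_s|\le2B$. Every part therefore lies on a $\sigma$-generic chain of depth at most $T$ over the new dictionary.

Theorem 3 applies with $\kappa=O(k\log Q)$. The time is $(N+1)^k\,(kM)^{O(1)}$.

If $B=1$, then $\Gamma=Q^{O(1)}$ and $M=Q^{O(T^2)}$. The time is $Q^{O(d/T+T^2)}$, and we take $T=\lceil d^{1/3}\rceil$.

In general, $\Gamma=Q^{O(T)}$ and $M=Q^{O(T^3)}$. The time is $Q^{O(d/T+T^3)}$, and we take $T=\lceil d^{1/4}\rceil$. ∎

**Theorem 5:**

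*Proof.* Take the generator with seed length $k=\lceil n^{2/\gamma}\rceil$. Give the root of a binary tree of depth $n$ a uniform $k$-bit state. The states of the two children of a node are the two halves of the generator's output on its state. Let $C(x)$ be the first bit of the state at leaf $x$, written as a sign.

The circuit for $C$ has $n$ stages, depth $O(n\log n)$ and $s=\mathrm{poly}(n)$ gates. The gates of stage $t$ depend only on $x_t$ and the state at the prefix $x_{<t}$.

Give each non-root node $z$ an independent mask $\zeta_z$, uniform on $[-\frac1{4n},\frac1{4n}]$. Put $\sigma=1/(40ns)$ and
$$f_c(x)=\frac{C(x)}4+\sum_{t=1}^n\Big[\zeta_{x_{\le t}}+\sigma\sum_{g\text{ in stage }t}c_g\,g(x)\Big].$$
This has the form (1), every gate is $\sigma$-generic, and $\mathbb E(f_c-C/4)^2=O(1/n)$. The $t$-th bracket depends on $x$ only through the node $x_{\le t}$.

Let $x^*$ be the test point, and consider the $2n$ children of the nodes on its path. Replace the bracket at each of them by its mask alone. A shift by $\delta$ changes the law of a mask by at most $2n|\delta|$ in total variation. The joint law of the training data, $x^*$ and $C(x^*)$ therefore changes by at most $4ns\sigma=1/10$.

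After this replacement, the label of any $x\ne x^*$ can be generated from $c$, lazily sampled masks, and the states of the $n$ siblings of the path to $x^*$. The point $x^*$ occurs in the training set with probability at most $2^{-n/2}$.

Now replace the $n$ generator outputs along the path by uniform strings, one at a time from the root. The simulation, with real numbers sampled to $O(n)$ bits, has size $2^{O(n)}\le2^{k^\gamma}$. Each replacement thus changes the probability of predicting $C(x^*)$ by at most $2^{-k^\gamma}$. At the end, $C(x^*)$ is independent of all the sibling states. Hence
$$\Pr[\operatorname{sign}\hat f(x^*)\ne C(x^*)]\ge\tfrac25-o(1).$$

Suppose that the learner's excess loss over $C/4$, averaged over the root state and the masks, were less than $1/100$. This excess equals $\mathbb E(\hat f-f_c)^2-\mathbb E(C/4-f_c)^2$. It would follow that $\mathbb E(\hat f-C/4)^2\le1/100+o(1)$. The sign of $\hat f$ would then be wrong with probability at most $16/100+o(1)$, a contradiction. Some fixed root state and masks therefore give excess loss at least $1/100$. ∎
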